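# Subquadratic Exact Recursive Maximum Correntropy Filtering on a Tapped Delay Line and the Optimality of its Exponent under Quadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a delay line with $N$ taps, recursive least squares can be run exactly in $O(N)$ operations per sample. The outlier-robust recursive maximum correntropy criterion (RMCC) algorithm and its proportionate version (PRMCC) have required $O(N^2)$, because their error-dependent weights break the shift structure. We show that their exact cost is governed by the matrix multiplication exponent $\omega$. First, we give an exact, zero-delay implementation with $O(N^2)$ memory and $O(N^{\omega-1+\varepsilon})$ operations in every sample period, for any $\varepsilon>0$. By the recent bound $\omega\le 9/4$, this is $O(N^{5/4+\varepsilon})$. Second, we consider all exact, zero-delay implementations that output the weight vector and use smooth real operations and sign tests. Each must store $\Omega(N^2)$ numbers, and each that stores $O(N^2)$ needs $\Omega(N^{\omega-1}/\log N)$ operations per sample on worst-case data. No complexity hypothesis is assumed. For unrestricted memory we prove a weaker bound, which still shows that almost linear cost is attainable in this model if and only if $\omega=2$. Finally, for RMCC without forgetting, we reduce 4-clique counting to high-accuracy approximation of the scalar filter output.

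## 1. Introduction

The recursive least squares (RLS) filter converges quickly, but a direct implementation with $N$ taps takes $O(N^2)$ operations per sample. When successive regressors are shifts of one another, the fast Kalman and fast transversal algorithms [2,3] produce the same weights in $O(N)$ operations. This was later extended to other regressor structures [4].

In impulsive noise, RLS is replaced by filters that weight each sample by a function of its error. Examples are the recursive maximum correntropy criterion (RMCC) algorithm [5] and the recursive least M-estimate algorithm [6]. Qin, Tao, Yang and Jiang [1] added a proportionate matrix for sparse systems, obtaining the PRMCC algorithm and its convex combination, CPRMCC. They count about $3N^2$ and $6N^2$ multiplications per sample for these filters. This cost weighs most on long filters, which are the ones for which sparsity matters.

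The obstacle is that unequal weights destroy the shift structure of the correlation matrix. The linear-cost methods known to us avoid it by changing the filter. Slock and Kailath [7] weight the data sequence instead of the errors. Chan and Zou [6] use a robustified lattice. Yu et al. [8] treat consecutive weights as approximately equal and solve the normal equations inexactly by dichotomous coordinate descent (DCD). To our knowledge, no exact subquadratic implementation has been given, and no obstruction to an exact linear one has been proved.

Existing lower bounds do not settle the matter. Jiang, Peng and Weinstein [9] prove a near-quadratic bound for high-accuracy incremental least squares. Their result assumes the online matrix-vector conjecture, and it lets each sample bring an arbitrary new regressor. A delay line receives only one new input number per sample. Unconditional bounds for other dynamic algebraic problems appear in [10].

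Let $\omega$ be the exponent of matrix multiplication, now known to be at most $9/4$ [11,12]. Our results are as follows.

1. RMCC, PRMCC and CPRMCC can be run exactly and without delay in $O(N^{\omega-1+\varepsilon})$ operations per sample and $O(N^2)$ memory. The same holds for variable-forgetting RLS and for the Kalman filter of the random-walk model used in [1].
2. Among exact, zero-delay real-number implementations that output the RMCC or PRMCC weights, quadratic memory is necessary. With quadratic memory, the exponent $\omega-1$ is optimal. With any amount of memory, almost linear cost is possible if and only if $\omega=2$.
3. For RMCC without forgetting, a high-accuracy approximation of the output alone in almost linear time would count 4-cliques in almost cubic time.

The algorithm combines the look-ahead technique for dynamic matrix inversion [13,14] with the scheduling of zero-delay convolution [15]. Block processing of unweighted RLS appears in [16]. Our observation is that a delay line supplies its own look-ahead. The lower bound uses Strassen's idea of passing to Taylor coefficients [17], the classical embedding of a product in an inverse [18, Ch. 16], and Schönhage's inequality [19]. Its main difficulty is that an online filter may have precomputed and stored the product that we want to extract. We overcome this by extracting more products than the stored values can account for, in the spirit of multi-instance arguments against preprocessing [20].

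Section 2 develops the fast algorithm. Section 3 analyzes its complexity and states the lower bounds, whose proofs are in the appendices. Section 4 gives numerical consequences, and Section 5 concludes.

**Notation:** Matrices and vectors are bold. The $j$-th unit vector is $\mathbf e_j$. The $N\times N$ down-shift $\mathbf S$ satisfies $\mathbf S\mathbf e_j=\mathbf e_{j+1}$ for $j<N$ and $\mathbf S\mathbf e_N=\mathbf 0$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The number $\omega\in[2,3)$ is the infimum of all $\tau$ such that $B\times B$ matrices can be multiplied in $O(B^\tau)$ operations. It is the same over $\mathbb R$ and $\mathbb C$ [18, Ch. 15].

## 2. Fast RMCC-type Adaptive Filtering Algorithms

Let $x(n)$ be a real input with $x(n)=0$ for $n\le0$, let $\mathbf x_N(n)=[x(n),\dots,x(n-N+1)]^T$, and let $d(n)$ be the desired signal. Fix $0<\lambda\le1$ and $\delta>0$. Starting from $\mathbf w_N(0)=\mathbf 0$ and $\mathbf P(0)=\delta^{-1}\mathbf I$, the PRMCC algorithm [1, Algorithm 1] computes

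$$e(n)=d(n)-\mathbf w_N^T(n-1)\mathbf x_N(n),\qquad \kappa(n)=\varphi(e(n)),\tag{1}$$

$$\mathbf u(n)=\mathbf P(n-1)\mathbf x_N(n),\qquad \mathbf k(n)=\frac{\mathbf u(n)}{\lambda+\kappa(n)\mathbf x_N^T(n)\mathbf u(n)},\tag{2}$$

$$\mathbf w_N(n)=\mathbf w_N(n-1)+\kappa(n)e(n)\,\mathbf G(n-1)\mathbf k(n),\tag{3}$$

$$\mathbf P(n)=\lambda^{-1}\big[\mathbf P(n-1)-\kappa(n)\mathbf k(n)\mathbf u^T(n)\big].\tag{4}$$

Here $\varphi(e)=\exp(-e^2/2\sigma^2)$, and $\mathbf G(n)$ is diagonal with the positive entries

$$g_i(n)=\theta\left[\frac{1-\alpha}{2N}+(1+\alpha)\frac{|w_i(n)|}{2\|\mathbf w_N(n)\|_1+\epsilon_0}\right],\tag{5}$$

where $\theta,\epsilon_0>0$ and $-1\le\alpha<1$. The choice $\alpha=-1$, $\theta=N$ gives $\mathbf G=\mathbf I$, which is RMCC. We also allow other weight functions $\varphi\ge0$, which give M-estimate filters.

By the matrix inversion lemma, $\boldsymbol\Phi(n)=\mathbf P^{-1}(n)$ satisfies

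$$\boldsymbol\Phi(n)=\lambda\boldsymbol\Phi(n-1)+\kappa(n)\mathbf x_N(n)\mathbf x_N^T(n),\qquad \mathbf k(n)=\boldsymbol\Phi^{-1}(n)\mathbf x_N(n).\tag{6}$$

Once $\mathbf u(n)$ is known, the rest of (1)–(3) costs $O(N)$ operations and one evaluation of $\varphi$. The task is therefore to produce $\mathbf u(n)$ without forming every $\mathbf P(n)$. We do so for the more general recursion

$$\mathbf P(n)=a(n)\mathbf P(n-1)-b(n)\mathbf u(n)\mathbf u^T(n)+q(n)\mathbf I,\qquad \mathbf u(n)=\mathbf P(n-1)\mathbf x_N(n).\tag{7}$$

The three scalars may be chosen after $\mathbf u(n)$ and $d(n)$ have been seen. Equation (4) is the case

$$a(n)=\frac1\lambda,\qquad b(n)=\frac{\kappa(n)}{\lambda\,[\lambda+\kappa(n)\mathbf x_N^T(n)\mathbf u(n)]},\qquad q(n)=0.\tag{8}$$

For $n\le0$ we set $a(n)=1$, $b(n)=q(n)=0$ and $\mathbf P(n)=\mathbf P(0)$.

### 2.1. The Look-ahead Tables

Let $s<t$ and $\pi_i=\prod_{n=i+1}^t a(n)$. Iterating (7) gives

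$$\mathbf P(t)=\pi_s\mathbf P(s)+\bar q\,\mathbf I-\mathbf U\mathbf C\mathbf U^T,\tag{9}$$

where $\mathbf U=[\mathbf u(s+1),\dots,\mathbf u(t)]$, $\mathbf C=\operatorname{diag}\{\pi_ib(i)\}_{s<i\le t}$ and $\bar q=\sum_{s<i\le t}\pi_iq(i)$.

Define the $N\times2h$ matrix

$$\mathbf Y(t,h)=\big[\mathbf S\mathbf x_N(t),\dots,\mathbf S^h\mathbf x_N(t),\ \mathbf e_1,\mathbf S\mathbf e_1,\dots,\mathbf S^{h-1}\mathbf e_1\big].$$

It is known at time $t$. Since $\mathbf x_N(n)=\mathbf S\mathbf x_N(n-1)+x(n)\mathbf e_1$, we have for $j\ge0$

$$\mathbf S^j\mathbf x_N(t)=\mathbf S^{t-s+j}\mathbf x_N(s)+\sum_{i=0}^{t-s-1}x(t-i)\,\mathbf S^{i+j}\mathbf e_1.\tag{10}$$

Thus the next $h$ regressors lie in the column space of $\mathbf Y(t,h)$, whatever inputs arrive. Equation (10) also shows that

$$\mathbf Y(t,h)=\mathbf Y(s,h')\,\mathbf M\qquad\text{whenever } t-s+h\le h',\tag{11}$$

for an explicit $2h'\times2h$ matrix $\mathbf M$ with entries among $0,1,x(s+1),\dots,x(t)$.

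Let $\bar B$ be the least power of two with $\bar B\ge N$. For each level $B\in\{1,2,4,\dots,\bar B\}$ and each multiple $t$ of $B$, define the table

$$\mathbf Z_B(t)=\mathbf P(t)\mathbf Y(t,3B).$$

For $t\le0$ it does not depend on $t$, and it consists of zero columns and columns of $\mathbf P(0)$. For $t>0$ it is computed by *job* $(B,t)$, as follows.

- If $B=\bar B$, compute $\mathbf P(t)$ from $\mathbf P(t-\bar B)$ by (9), and multiply by $\mathbf Y(t,3\bar B)$.
- If $B<\bar B$, let $s$ be the multiple of $2B$ with $t-s\in\{2B,3B\}$. By (11), $\mathbf Y(t,3B)=\mathbf Y(s,6B)\mathbf M$. Hence, by (9),

$$\mathbf Z_B(t)=\pi_s\,\mathbf Z_{2B}(s)\mathbf M+\bar q\,\mathbf Y(t,3B)-\mathbf U\mathbf C\big(\mathbf U^T\mathbf Y(t,3B)\big).\tag{12}$$

### 2.2. The Fast PRMCC Algorithm

By (10), $\mathbf x_N(n)=\mathbf Y(n-2,3)\mathbf m(n)$ with $\mathbf m(n)=[0,1,0,x(n),x(n-1),0]^T$. One step of (7) then gives

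$$\mathbf u(n)=a(n-1)\mathbf Z_1(n-2)\mathbf m(n)-b(n-1)\mathbf u(n-1)\big[\mathbf u^T(n-1)\mathbf x_N(n)\big]+q(n-1)\mathbf x_N(n).\tag{13}$$

The resulting procedure is Algorithm 1.

> **Algorithm 1: The Fast PRMCC Algorithm**
>
> **Initialization:** set $\mathbf w_N(0)=\mathbf 0$ and $\mathbf P(0)=\delta^{-1}\mathbf I$, and form the tables for $t\le0$.
>
> **Iteration:** for $n=1,2,\dots$
> 1. Read $x(n)$ and $d(n)$, and compute $\mathbf u(n)$ by (13).
> 2. Compute $e(n)$, $\kappa(n)$, $\mathbf k(n)$ and $\mathbf w_N(n)$ by (1)–(3), and output $\mathbf w_N(n)$.
> 3. Record $\mathbf u(n)$ and the scalars (8).
> 4. For each level $B$, let $t$ be the multiple of $B$ with $t<n\le t+B$. If $t>0$, perform the next $1/B$ share of the operations of job $(B,t)$.

CPRMCC runs two copies of this algorithm, and its mixing and weight transfer cost $O(N)$ more. A variable forgetting factor changes only (8). The Kalman filter for a random-walk system with process covariance $\sigma_q^2\mathbf I$ and noise variance $\sigma_v^2>0$ is the case $a=1$, $b=(\sigma_v^2+\mathbf x_N^T\mathbf u)^{-1}$, $q=\sigma_q^2$ of (7). Table 1 compares the costs.

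**Table 1.** Costs on a tapped delay line.

| Algorithm | Relation to (1)–(4) | Operations per sample | Memory |
|---|---|---|---|
| Fast transversal RLS [3] | constant weights, special $\mathbf P(0)$ | $O(N)$ | $O(N)$ |
| DCD-RMCC [8] | approximate | $O(N)$ | $O(N^2)$ |
| Direct RMCC, PRMCC [1,5] | exact | $O(N^2)$ | $O(N^2)$ |
| Algorithm 1 | exact | $O(N^{\omega-1+\varepsilon})$ | $O(N^2)$ |

## 3. Complexity Analysis

We first bound the cost of Algorithm 1 and then turn to arbitrary implementations. An *exact implementation* is a program that satisfies the following assumptions.

**Assumption 1.** The program keeps real numbers in registers. One operation reads a sample, loads a constant, outputs a register, tests the sign of a register, or applies a gate to one or two registers. A gate is any infinitely differentiable function on an open set containing its arguments. The choice of the next operation and its registers may depend arbitrarily on $N$, on the filter parameters and on the outcomes of all earlier tests.

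**Assumption 2.** For all data, the program outputs the vector $\mathbf w_N(n)$ of (1)–(4) before it reads $x(n+1)$ or $d(n+1)$. Period $n$ lasts from the reading of sample $n$ to the reading of sample $n+1$.

**Assumption 3.** The largest number $C(n)$ of operations performed up to the end of period $n$, over all data, is finite. The *cost per sample* $T=\liminf_{n\to\infty}C(n)/n$ is also finite. The *memory* $M\le\infty$ is the largest number of registers carried from one period to the next.

These assumptions allow divisions, square roots, exponentials, rotations, fast Fourier transforms, pivoting and amortization. The program need not store $\mathbf P(n)$ or anything resembling it. Outputs are counted, so $T\ge N$.

### 3.1. Complexity Analysis for the Fast PRMCC

**Theorem 1.** *Let $\omega<\tau\le3$. After $O(N^2)$ initial operations, the vectors $\mathbf u(n)$ of (7) can be computed exactly and without delay, with $O(N^{\tau-1})$ arithmetic operations in every period and $O(N^2)$ registers. The same bounds hold for the weight vectors of RMCC, PRMCC and CPRMCC, with $O(1)$ exponentials and $O(N)$ sign tests added per period.*

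*Proof.* Equations (9), (12) and (13) are identities, so correctness depends only on the schedule. Job $(B,t)$ runs in periods $t+1,\dots,t+B$. It uses inputs, scalars and vectors $\mathbf u(i)$ with indices at most $t$, and these are available.

If $B<\bar B$, the job also uses $\mathbf Z_{2B}(s)$, which is complete by the end of period $s+2B\le t$. If $B=\bar B$, it uses $\mathbf P(t-\bar B)$, which is complete by the end of period $t$. Finally, (13) uses $\mathbf Z_1(n-2)$, which is complete by the end of period $n-1$.

Since $\tau>\omega$, a recursive bilinear algorithm multiplies $B\times B$ matrices in $O(B^\tau)$ operations [18, Ch. 15]. Evaluated depth first, it uses $O(B^2)$ registers. Each product in job $(B,t)$ has one dimension at most $N$ and two dimensions $O(B)$, so it splits into $O(N/B)$ square products. The job therefore costs $O(NB^{\tau-1})$ operations, or $O(NB^{\tau-2})$ per period. As $\tau>2$, the total per period is

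$$O(N)+\sum_{B=1,2,4,\dots,\bar B}O(NB^{\tau-2})=O(N^{\tau-1}).$$

The table $\mathbf Z_B(t)$ is not used after period $t+2B$. Level $B$ thus needs $O(NB)$ registers including workspace, and these sum to $O(N^2)$. The remaining storage consists of two matrices $\mathbf P$ and the records of the last $O(N)$ periods. ∎

### 3.2. Lower Bounds for Exact Implementations

Call $\varphi$ *non-degenerate* if it is positive and infinitely differentiable, with $\varphi'\ne0$, on some open interval that does not contain $0$. The correntropy, Cauchy, Huber and Hampel weights are non-degenerate. Constant weights and hard 0/1 rejection are not.

**Theorem 2.** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $\varphi$ be non-degenerate, and let $\lambda,\delta,\theta,\alpha,\epsilon_0$ be as in Section 2. Every implementation of (1)–(4) that satisfies Assumptions 1–3 has*

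$$M\ge\frac{N(N-1)}2\tag{14}$$

*and*

$$T\ge c\,\frac{N^{\omega-1}}{\log N}\left(\frac{N^2}{\min\{M,NT\}}\right)^{\omega/3}.\tag{15}$$

The proof is given in Appendix A. Together with Theorem 1, it yields the main conclusion.

**Corollary.** *Under Assumptions 1–3, the following hold for RMCC and for PRMCC.*

*(a) With memory $O(N^2)$, the cost per sample is $\Omega(N^{\omega-1}/\log N)$. The infimum of the attainable exponents is exactly $\omega-1$.*

*(b) With unrestricted memory,*

$$T=\Omega\Big(N^{1+\frac{3(\omega-2)}{\omega+3}}\big/\log N\Big).\tag{16}$$

*(c) Cost $O(N^{1+\varepsilon})$ is attainable for every $\varepsilon>0$ if and only if $\omega=2$, whether or not memory is restricted to $O(N^2)$.*

*Proof.* Part (a) follows from (15) and Theorem 1. For (b), replace the minimum in (15) by $NT$. This gives $T^{(\omega+3)/3}\ge cN^{(4\omega-3)/3}/\log N$, which implies (16). Part (c) follows from (b) and Theorem 1. ∎

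### 3.3. Finite-precision Implementations

Theorem 2 concerns exact weight vectors. One might hope to escape it by allowing rounding errors, or by producing only the output $y(n)=\mathbf w_N^T(n-1)\mathbf x_N(n)$, as a lattice filter does. The next result gives evidence against both at high accuracy. Its vertex-by-vertex use of the 4-clique problem follows [21].

**Theorem 3.** *Consider RMCC with $\lambda=\sigma=\delta=1$ and $N=4\nu+1$. Suppose that a deterministic program, on a word RAM with $O(\log N)$-bit words, processes the first $5N^2$ samples of any $O(\log N)$-bit fixed-point data in total time $O(N^2T)$. Suppose also that, before reading $d(n)$, it returns $\hat y(n)$ with $|\hat y(n)-y(n)|\le N^{-70}$. Then the 4-cliques of a $\nu$-vertex graph can be counted in time $O(\nu^2T+\nu^3)$.*

The proof is given in Appendix B, and the number 70 has not been optimized. In particular, $T=N^{1+o(1)}$ would give time $\nu^{3+o(1)}$. As far as we know, this has not been achieved. The standard algorithm uses a rectangular matrix product [22].

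## 4. Numerical Consequences

With classical matrix multiplication, Algorithm 1 remains quadratic. With Strassen's algorithm [23] it costs $O(N^{1.81})$ per sample. With the bound $\omega\le9/4$ [11,12] it costs $O(N^{5/4+\varepsilon})$. None of our proofs depends on that bound.

Conversely, by the Corollary, an exact implementation of cost $O(N^\rho)$ with $\rho\le2$ implies $\omega\le\rho+1$ if its memory is quadratic, and $\omega\le3(\rho+1)/(4-\rho)$ in general. Table 2 lists some values. Any exponent below $5/4$ with quadratic memory, or below $8/7$ with any memory, would prove $\omega<9/4$.

**Table 2.** Upper bound on $\omega$ implied by an exact implementation of cost $O(N^\rho)$.

| $\rho$ | $1$ | $8/7$ | $5/4$ |
|---|---|---|---|
| Memory $O(N^2)$ | $2$ | $15/7$ | $9/4$ |
| Unrestricted memory | $2$ | $9/4$ | $27/11$ |

These are asymptotic operation counts. We report no simulations, and we make no claim about running time at moderate $N$ or about the round-off behavior of Algorithm 1.

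## 5. Conclusion

Error-dependent weighting changes the exponent of exact least squares filtering on a delay line from $1$ to $\omega-1$, when the weight vector is output without delay and memory is quadratic. Robust recursive filters can therefore be made subquadratic, while an exact counterpart of the fast transversal filter would prove $\omega=2$. The lower bounds concern worst-case data and do not exclude inexpensive approximations such as [8]. Two questions remain open: whether superquadratic memory can reduce the exponent below $\omega-1$, and whether a bound like (15) holds when only $y(n)$ is required.

## Appendix A. Proof of Theorem 2

### A.1. Tools

Consider a finite list of complex bilinear forms in two groups of variables $A$ and $B$. Its *rank* is the least $R$ such that all the forms lie in the span of $R$ products $\ell(A)\ell'(B)$ of linear forms. Its *border rank* is at most $R$ if it lies in the Zariski closure of the lists of the same format with rank at most $R$.

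Border rank does not increase under linear substitutions in $A$ or in $B$, or when the forms are replaced by linear combinations of them. It is subadditive under concatenation of lists. We use two standard facts.

**Fact 1** (Schönhage [19]; see [18, Chs. 15 and 20]). If the entries of $m$ products of a $p\times h$ by an $h\times p$ matrix, in disjoint variables, have border rank at most $R$ with $R>m$, then $m(p^2h)^{\omega/3}\le R$.

**Fact 2** ([24, Ch. I, §5]). If $X$ is a complex projective variety, the projection $\mathbb C^k\times X\to\mathbb C^k$ maps Zariski closed sets to Zariski closed sets.

### A.2. Reduction to one block of $N$ samples

*Prescribing the weights.* By non-degeneracy, $\varphi$ has a smooth local inverse with nonzero values on an open interval $\mathcal J\subset(0,\infty)$. Fix an input sequence $x(n)$. We wrap the given implementation in a program that reads $\kappa(n)\in\mathcal J$ and sets

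$$e(n)=\varphi^{-1}(\kappa(n)),\qquad d(n)=e(n)+\mathbf w_N^T(n-1)\mathbf x_N(n).$$

It then runs one period of the implementation and outputs

$$\mathbf k(n)=\frac{\mathbf G^{-1}(n-1)\,[\mathbf w_N(n)-\mathbf w_N(n-1)]}{\kappa(n)e(n)}.$$

The wrapper obeys Assumption 1. It adds $O(N)$ operations per period and carries $N$ more registers. Thus the new program computes the gains (6) for arbitrary weights in $\mathcal J$.

*The input.* The input begins with $N$ segments of $2N$ samples, indexed by $r=0,\dots,N-1$. In segment $r$ it equals $1$ at positions $1$ and $1+r$, and $0$ elsewhere. The regressors of this stage include every $\mathbf e_j$ and every $\mathbf e_i+\mathbf e_j$ with $i\ne j$. Their outer products span the symmetric matrices.

The input continues with blocks of $N$ samples, each consisting of a $1$ followed by zeros. The regressors in each block are $\mathbf e_1,\dots,\mathbf e_N$.

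*Removing the tests.* Since $T\ge N$, there is an $n\ge6N^2$ such that the new program spends $O(nT)$ operations on the first $n$ periods. There is an open box in $\mathcal J^n$ on which all tests in these periods have constant outcomes. To see this, take the tests in order. The tested value is continuous on the current open set. Either it vanishes identically there, or we pass to a nonempty open subset on which it has a constant nonzero sign. The number of tests is bounded, so the process ends.

On this box the program is a fixed sequence of smooth operations. The first $n$ periods contain at least $n/(2N)$ complete blocks. One of these blocks therefore uses

$$L=O(NT)\tag{17}$$

operations. Fix that block. Let $\mu$ be the number of registers carried into it whose values it reads, so that

$$\mu\le\min\{M+N,\,2L\}.\tag{18}$$

Let $\boldsymbol\Phi$ be the matrix (6) just before the block. It is an affine function of the earlier weights, and by the choice of the segments this affine map is onto the symmetric matrices. Choose an affine right inverse through a point of the box. The $\mu$ stored values then become smooth functions $r_1(\boldsymbol\Phi),\dots,r_\mu(\boldsymbol\Phi)$ on an open set of symmetric matrices. They do not depend on the weights of the block, which have not yet been read.

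Let $z_j$ be $\lambda^{-j}$ times the $j$-th weight of the block. By (6), the $j$-th gain of the block is $\lambda^{-j}\mathbf F_j$, where

$$\mathbf F_j(\boldsymbol\Phi,\mathbf z)=\Big(\boldsymbol\Phi+\sum_{k\le j}z_k\mathbf e_k\mathbf e_k^T\Big)^{-1}\mathbf e_j.\tag{19}$$

The constant factors can be absorbed in the read and output operations. We have proved the following.

**Lemma 1.** *On a nonempty real open set $\mathcal O$ of pairs $(\boldsymbol\Phi,\mathbf z)$, all entries of $\mathbf F_1,\dots,\mathbf F_N$ are computed from $r_1(\boldsymbol\Phi),\dots,r_\mu(\boldsymbol\Phi)$, $\mathbf z$ and constants by a fixed sequence of at most $L$ smooth gates.*

### A.3. Proof of (14)

By Lemma 1, the Jacobian of $(\mathbf F_1,\dots,\mathbf F_N)$ with respect to $\boldsymbol\Phi$ has rank at most $\mu$ on $\mathcal O$. Its minors are rational functions, so the same bound holds wherever (19) is defined. At $(\mathbf I,\mathbf 0)$ the differential is $\dot{\boldsymbol\Phi}\mapsto-\dot{\boldsymbol\Phi}$. Hence $\mu\ge N(N+1)/2$, and (18) gives (14).

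### A.4. Eliminating the stored values

Put $p=\lfloor N/3\rfloor$ and $m=\lceil2\mu/p^2\rceil$. Suppose first that $m>p$. Then $L\ge\mu/2>p^3/4$, so $T=\Omega(N^2)$. This implies (15), because $\omega\le3$ and $\min\{M,NT\}=\Omega(N^2)$.

Assume from now on that $m\le p$, and put $h=\lfloor p/m\rfloor\ge p/(2m)$. Choose disjoint sets $K_1,\dots,K_m\subset\{1,\dots,p\}$ of size $h$, with union $K$. Let

$$I=\{p+1,\dots,2p\},\qquad J=\{2p+1,\dots,3p\}.$$

Take variables $A=(A_{ik})_{i\in I,k\in K}$ and $B=(B_{kj})_{k\in K,j\in J}$. Let $\hat{\mathbf A}$ be the symmetric $N\times N$ matrix with $A_{ik}$ in positions $(i,k)$ and $(k,i)$ and zeros elsewhere. Define $\hat{\mathbf B}$ likewise.

Write $\partial_A$ and $\partial_B$ for the derivatives with respect to $\boldsymbol\Phi$ in the directions $\hat{\mathbf A}$ and $\hat{\mathbf B}$, and put $\partial_l=\sum_{k\in K_l}\partial/\partial z_k$. At each point $(\boldsymbol\Phi,\mathbf z)$ we obtain a list $t(\boldsymbol\Phi,\mathbf z)$ of $Q=mp^2\ge2\mu$ bilinear forms

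$$t_{lij}(A,B)=-\partial_A\partial_B\partial_l\,[\mathbf F_j]_i,\qquad 1\le l\le m,\quad i\in I,\quad j\in J.\tag{20}$$

For a subspace $\mathcal H\subset\mathbb C^Q$, let $t|_{\mathcal H}$ be the list of forms $\sum\eta_{lij}t_{lij}$, where $\boldsymbol\eta$ runs through a basis of $\mathcal H$. Its rank and border rank do not depend on the basis.

**Lemma 2.** *At every point of $\mathcal O$ there is a subspace $\mathcal H$ of dimension $\lceil Q/2\rceil$ such that $t|_{\mathcal H}$ has rank at most $R=12mL$.*

*Proof.* Differentiate the program of Lemma 1 by $\partial_l$. The stored values have derivative zero, and the $z_k$ have constant derivatives. For a gate $f(u,v)$ with partial derivatives $f_1,f_2$, we have

$$\partial_lf=f_1(u,v)\,\partial_lu+f_2(u,v)\,\partial_lv,$$

which takes five more smooth gates. Hence one program of at most $6mL$ gates computes all the values $\partial_l[\mathbf F_j]_i$, for all $l$, from the *same* $\mu$ stored values.

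Now fix the point. For each gate of this larger program,

$$\begin{aligned}\partial_A\partial_Bf={}&f_1\,\partial_A\partial_Bu+f_2\,\partial_A\partial_Bv\\&+(\partial_Au)(f_{11}\partial_Bu+f_{12}\partial_Bv)+(\partial_Av)(f_{21}\partial_Bu+f_{22}\partial_Bv).\end{aligned}$$

The partial derivatives of $f$ are now numbers. Each of the last two terms is a linear form in $A$ times a linear form in $B$. By induction over the gates, all the forms (20) lie in the span of $R$ such products and the $\mu$ forms $\partial_A\partial_Br_1,\dots,\partial_A\partial_Br_\mu$.

Fix one such expansion of each form (20). Requiring the coefficients of the last $\mu$ forms to vanish in $\sum\eta_{lij}t_{lij}$ imposes $\mu$ linear conditions on $\boldsymbol\eta$. The solution space has dimension at least $Q-\mu\ge\lceil Q/2\rceil$, and we take $\mathcal H$ inside it. ∎

### A.5. Passing to the point $(\mathbf I,\mathbf 0)$

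Let $X$ be the Grassmannian of $\lceil Q/2\rceil$-dimensional subspaces of $\mathbb C^Q$. On each standard affine chart of $X$, a basis of $\mathcal H$ depends polynomially on the coordinates. The pairs $(t,\mathcal H)$ for which $t|_{\mathcal H}$ has border rank at most $R$ therefore form a Zariski closed set. By Fact 2, so does the set $\mathcal V$ of lists $t$ for which some such $\mathcal H$ exists.

The coefficients of $t(\boldsymbol\Phi,\mathbf z)$ are rational functions that are regular at $(\mathbf I,\mathbf 0)$. By Lemma 2, they satisfy the polynomial equations of $\mathcal V$ on the real open set $\mathcal O$. They therefore satisfy these equations identically, and $t(\mathbf I,\mathbf 0)\in\mathcal V$.

We now compute this list. Let $\boldsymbol\Phi=\mathbf I$, let $\mathbf z$ be small and supported on $K$, and put $\mathbf W=(\mathbf I+\operatorname{diag}\mathbf z)^{-1}$. For $i\in I$ and $j\in J$, the sum in (19) includes all of $K$, so

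$$\partial_A\partial_B[\mathbf F_j]_i=\big[\mathbf W\hat{\mathbf A}\mathbf W\hat{\mathbf B}\mathbf W+\mathbf W\hat{\mathbf B}\mathbf W\hat{\mathbf A}\mathbf W\big]_{ij}=\sum_{k\in K}\frac{A_{ik}B_{kj}}{1+z_k}.$$

Here we used $W_{ii}=W_{jj}=1$ and the fact that row $i$ of $\hat{\mathbf B}$ is zero. Applying $-\partial_l$ at $\mathbf z=\mathbf 0$ gives

$$t_{lij}=\sum_{k\in K_l}A_{ik}B_{kj}.\tag{21}$$

These are the entries of $m$ matrix products in disjoint variables. From now on $t$ denotes the list (21), and $\mathcal H\in X$ is a subspace for which $t|_{\mathcal H}$ has border rank at most $R$.

### A.6. Recovering all the entries

**Lemma 3.** *The list (21) has border rank at most $R(1+\log_2Q)$.*

*Proof.* Let $\Gamma$ be the finite group of $Q\times Q$ signed permutation matrices generated by the following maps: permutations of $l$, of $i$ and of $j$, and multiplication of coordinate $(l,i,j)$ by $s_{li}s'_{lj}$ for arbitrary signs $s_{li},s'_{lj}$. On (21), each of these maps is induced by invertible linear substitutions in $A$ and in $B$. Hence $t|_{g\mathcal H}$ has border rank at most $R$ for every $g\in\Gamma$.

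Let $\boldsymbol\Pi_{g\mathcal H}$ be the orthogonal projector onto $g\mathcal H$. Its average over $\Gamma$ commutes with $\Gamma$. The sign changes force this average to be diagonal, and the permutations force its diagonal entries to be equal. Taking traces shows that it equals $(\dim\mathcal H/Q)\,\mathbf I$.

Let $\mathcal W\subset\mathbb C^Q$ be any subspace, and let $\boldsymbol\Pi$ project orthogonally onto $\mathcal W^\perp$. The eigenvalues of $\boldsymbol\Pi\boldsymbol\Pi_{g\mathcal H}\boldsymbol\Pi$ lie in $[0,1]$, so

$$\dim(\mathcal W+g\mathcal H)-\dim\mathcal W=\operatorname{rank}(\boldsymbol\Pi\boldsymbol\Pi_{g\mathcal H}\boldsymbol\Pi)\ge\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Pi_{g\mathcal H}\boldsymbol\Pi).$$

The right side has average at least $\frac12\dim\mathcal W^\perp$. Adding a suitable translate of $\mathcal H$ thus removes at least half of the codimension of $\mathcal W$. It follows that at most $1+\log_2Q$ translates span $\mathbb C^Q$. Concatenating their lists and taking linear combinations gives all of (21). ∎

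Fact 1 and Lemma 3 give $m(p^2h)^{\omega/3}\le12mL(1+\log_2Q)$. Since $Q\le p^3$ and $h\ge p/(2m)$,

$$L\ge\frac{(p^3/2m)^{\omega/3}}{12\,(1+3\log_2p)}.$$

By (14), (17) and (18), we have $m=O(\min\{M,NT\}/N^2)$ and $L=O(NT)$, with absolute constants. This proves (15). ∎

## Appendix B. Proof of Theorem 3

We may assume that $\nu$ is large. Let $(A_{ij})$ be the adjacency matrix of the graph, and put $A_{k,\nu+1}=0$. For a vertex $v\in\{1,\dots,\nu\}$, let $u_i=A_{vi}$ and

$$\Delta_v=\sum_{i,j,k}u_iu_ju_kA_{ij}A_{jk}A_{ki}.$$

The number of 4-cliques is $\frac1{24}\sum_v\Delta_v$. We obtain each $\Delta_v$ from $2N$ samples.

*The taps.* Label the taps $o$ and $[\ell,i]$, for layers $\ell=1,\dots,4$ and $i=1,\dots,\nu$. Layers 2 and 3 come first on the delay line. They are followed by $[1,1],[4,1],[1,2],[4,2],\dots,[1,\nu],[4,\nu]$, and finally by $o$.

Let $\mathbf E$ be the symmetric matrix whose only nonzero entries, up to symmetry, are

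$$E_{o,[1,i]}=1,\qquad E_{[1,i],[2,j]}=A_{ij},\qquad E_{[2,j],[3,k]}=A_{jk},\qquad E_{[3,k],[4,l]}=A_{kl}-A_{k,l+1}.$$

*The ideal run.* We supply $d(n)=\hat y(n)+\bar e(n)$, with one of three choices:

- *accept*: $\bar e=0$, with ideal values $\kappa=1$ and $\kappa e=0$;
- *reject*: $\bar e=N$, with ideal values $\kappa=\kappa e=0$;
- *probe*: $\bar e=1$, with ideal values $\kappa=\kappa e=\kappa_1$, where $\kappa_1=\exp(-1/2)$.

The *ideal run* uses the ideal values in (6) and in

$$\mathbf w_N(n)=\sum_{i\le n}\kappa(i)e(i)\boldsymbol\Phi^{-1}(i)\mathbf x_N(i).$$

The true error satisfies $|e(n)-\bar e(n)|\le N^{-70}$. Both $\varphi(e)$ and $e\varphi(e)$ are 1-Lipschitz, so the true values of $\kappa$ and $\kappa e$ are within $2N^{-70}$ of the ideal ones.

There will be at most $5N^2$ samples, and all regressors will have norm at most $1$. The two versions of $\boldsymbol\Phi(n)$ therefore differ by $O(N^{-68})$. Both dominate $\mathbf I$, so their inverses also differ by $O(N^{-68})$. Consequently $\hat y(n)$ is within $O(N^{-66})$ of the ideal output, and it suffices to analyze the ideal run.

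*Loading the graph.* Let $\eta$ be the power of two in $(N^{-7}/2,N^{-7}]$, and put $\xi=\eta^2$. For each $r=1,\dots,N-1$ and $s=\pm1$, feed a segment of $2N$ samples with $\eta$ at position $1$, $s\eta$ at position $1+r$ and zeros elsewhere. At position $j$ with $r<j\le N$, the regressor is $\eta(\mathbf e_j+s\mathbf e_{j-r})$. Accept it if $E_{j,j-r}=s$, and reject all other samples.

After these $4N(N-1)$ samples, $\mathbf w_N=\mathbf 0$ and $\boldsymbol\Phi=\mathbf I+\xi\tilde{\mathbf E}$. The matrix $\tilde{\mathbf E}$ agrees with $\mathbf E$ off the diagonal, and $\|\tilde{\mathbf E}\|\le2N$.

*The rounds.* For $v=1,\dots,\nu$, send two unit impulses through the delay line, one after the other.

- In the first pass, accept at $[\ell,i]$ if $\ell\le3$ and $u_i=1$, probe at every $[4,l]$, and reject otherwise.
- In the second pass, accept at $[\ell,i]$ if $\ell\le3$ and $u_i=0$, and reject otherwise.

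The rounds use $2N\nu\le N^2$ samples in total. Just after the probe at $[4,l]$ in round $v$, we have $\boldsymbol\Phi=\mathbf D+\xi\tilde{\mathbf E}$, where $\mathbf D$ is diagonal with entries at least $1$, and

$$D_o=1,\qquad D_{[1,i]}=v+u_i\mathbb 1_{i\le l},\qquad D_{[2,i]}=D_{[3,i]}=v+u_i,\qquad D_{[4,l]}=1+v\kappa_1.$$

This probe adds $\kappa_1[\boldsymbol\Phi^{-1}]_{o,[4,l]}$ to $w_o$. Expand

$$\boldsymbol\Phi^{-1}=\sum_{r\ge0}(-\xi)^r\mathbf D^{-1}(\tilde{\mathbf E}\mathbf D^{-1})^r.$$

The terms with $r<4$ vanish at this entry. The term $r=4$ is a sum over the paths $o,[1,i],[2,j],[3,k],[4,l]$. The remaining terms total $O((N\xi)^5)$.

Put $\gamma=1/(v+1)$, so that $1/(v+u)=(1-\gamma u)/v$ for $u\in\{0,1\}$. Sum over $l$, using $\sum_{l\ge i}(A_{kl}-A_{k,l+1})=A_{ki}$. Round $v$ then changes $w_o$ by

$$\frac{\kappa_1\xi^4}{v^3(1+v\kappa_1)}\,Y_v+O(N^{-64}),\tag{22}$$

where

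$$Y_v=\sum_{i,j,k}A_{ij}A_{jk}(1-\gamma u_j)(1-\gamma u_k)(A_{k1}-\gamma u_iA_{ki}).$$

*Reading the count.* The last sample of the first pass has regressor $\mathbf e_o$ and follows all the probes of the round, so its output is $w_o$. Subtracting the reading of the previous round, or zero when $v=1$, gives (22) within $O(N^{-66})$.

The number $(v+1)^3Y_v$ is an integer, and its coefficient in (22) is $\Omega(\xi^4N^{-7})=\Omega(N^{-63})$. Rounding therefore recovers it exactly, using $O(\log N)$-bit arithmetic.

Finally,

$$Y_v=H_0-\gamma H_1(\mathbf u)+\gamma^2H_2(\mathbf u)-\gamma^3\Delta_v,$$

where $H_r$ is a form of degree $r$ whose integer coefficients depend only on the graph. These coefficients are tabulated once in time $O(\nu^3)$. Each $\Delta_v$ then takes $O(\nu^2)$ further time, and the total is $O(\nu^2T+\nu^3)$. ∎
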